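\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\simplex}{\Delta_m}
\newcommand{\res}{\mathcal R}
\newenvironment{procedure}[1]{\par\medskip\noindent\begin{minipage}{\linewidth}\textbf{#1}\par\smallskip}{\end{minipage}\par\medskip}

\title{Nash Gradient Aggregation by Two Telescoping Sums}
\author{Claude}
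\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash multi-task learning weights the task gradients by solving the equation that also defines a risk-budgeting portfolio. Zhao proved that cyclic coordinate descent solves this equation to a fixed relative tolerance in finitely many sweeps, that the resulting step lowers every smooth task objective, and that the best squared Pareto stationarity measure over $T$ steps is $O(1/T)$. We prove this theorem, with the same hypotheses and constants, by one telescoping sum over sweeps and one over training steps. The proof uses no exact solution, no lower bound on the weights, no Hessian estimate, and no linear rate.

What becomes of the results that the proof bypasses? Existence and uniqueness of the weights, the correspondence with portfolios, and the linear rate each follow afterward in a few lines. The same two sums also bound the total number of sweeps in a training run, with no uniformity assumption on the subproblems.
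\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Must we find the exact Nash weights, even in a proof, if training never uses them? Let $G$ have the task gradients $g_1,\ldots,g_m$ as its columns, put $Q=G^\top G$, and fix budgets $b_i>0$. The exact weights are the positive solution of
\begin{equation}\label{eq:central}
 a_i(Qa)_i=b_i\qquad(i=1,\ldots,m).
\end{equation}
The method of \citet{zhao2026} enforces these equations one at a time, in cyclic order, until all of them hold up to a relative error $\delta<1$. It then steps against the normalized mixture of the gradients. The main convergence theorem of that paper \citep[Theorem~5.3]{zhao2026} says that every inner loop ends, that every step improves every task, and that the iterates approach Pareto stationarity at an explicit rate.

\paragraph{Stopping the inner loop.}
Most of the original proof goes into the first of these claims. It confines a sublevel set of
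\begin{equation}\label{eq:potential}
 \Phi(a)=\tfrac12a^\top Qa-\sum_i b_i\log a_i
\end{equation}
to a compact box in the open orthant and finds a minimizer there. A lower Hessian bound then gives linear convergence to the minimizer, and an upper Hessian bound converts distance into budget error \citep[Theorems~3.2 and~4.2, Corollary~4.3]{zhao2026}.

We replace these three results by one short lemma. Equation $i$ is exact just after its own update, so its error at the end of a sweep is caused by the later moves in that sweep. The function $\Phi$ pays for the square of each move, is bounded below, and keeps the weights bounded. Hence the moves tend to zero, and the errors go with them. We keep \eqref{eq:central} in product form, so small weights need no attention. In fact the product form makes every limit point positive, which turns existence into a consequence of the lemma.

\paragraph{Relation to existing work.}
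The equal-budget equation enters multi-task learning through \citet{navon2022}. In risk budgeting, \citet{spinu2013} uses the objective \eqref{eq:potential}, and \citet{perrin2019} record the coordinate update for it. \citet{griveau2013} justify a related coordinate method by appeal to the general convergence theorem of \citet{tseng2001}. Solvability of \eqref{eq:central} is an older result of matrix scaling \citep{marshall1968,khachiyan1992}, and \citet{oleary2003} proves it constructively for positive definite matrices.

Our tools are familiar. Summing squared moves is a classical argument for coordinate methods \citep{hildreth1957,luo1992}, and each estimate in our lemma has a counterpart inside Zhao's proofs. The simplification lies in seeing that these estimates suffice alone, before a solution is known to exist. The outer sum is the standard alignment argument, found in \citet{hu2026} and in Zhao's paper, and we only shorten it. No cited result is used in any proof below.

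\paragraph{Roadmap.}
Section~\ref{sec:methods} defines the algorithms. Sections~\ref{sec:solver} and~\ref{sec:outer} contain the entire proof of the main theorem. Section~\ref{sec:exact} recovers the results that this proof no longer needs. Section~\ref{sec:work} counts the sweeps of a whole run, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:example} tests the count for one subproblem on two nearly opposing gradients.

\section{The inner and outer algorithms}\label{sec:methods}

The method has two loops, one for the weights and one for the parameters. We state both in exact arithmetic and keep the notation of \citep{zhao2026}.

\subsection{Notation and the two error measures}
The objectives are $f_1,\ldots,f_m:\R^p\to\R$. At a point $x$ we write $g_i=\nabla f_i(x)$, $G=G(x)=[g_1,\ldots,g_m]$, and $Q=G^\top G$. Norms are Euclidean, or induced by the Euclidean norm. With $\simplex$ the probability simplex, put
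\[
 \chi=\chi(x)=\min_{w\in\simplex}\norm{G(x)w}.
\]
The point $x$ is \emph{Pareto stationary} when $\chi(x)=0$. For weights $a>0$, the \emph{residual} is
\[
 \res(a)=\max_i\frac{|a_i(Qa)_i-b_i|}{b_i}.
\]
Throughout, the budgets $b>0$ and the tolerance $0<\delta<1$ are fixed, and
\[
 B=\sum_i b_i,\qquad b_{\min}=\min_i b_i,\qquad
 c_\delta=\frac{(1-\delta)b_{\min}}{(1+\delta)B}.
\]

\subsection{Sweeps and training steps}
Suppose $\chi>0$. The vertices of the simplex give $Q_{ii}\ge\chi^2>0$. As a quadratic in $a_i$, equation $i$ of \eqref{eq:central} has two roots with product $-b_i/Q_{ii}<0$, so exactly one root is positive. The following procedures are Algorithms~3 and~4 of \citep{zhao2026}.

\begin{procedure}{Algorithm 1. The coordinate solver}
\begin{enumerate}[leftmargin=*]
\item Begin with any $a>0$.
\item While $\res(a)>\delta$, perform a \emph{sweep}. That is, for $i=1,\ldots,m$ in turn, replace $a_i$ by the positive value that makes $a_i(Qa)_i=b_i$.
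\item Output $a$.
\end{enumerate}
\end{procedure}

\begin{assumption}\label{ass:smooth}
Every $f_i$ is differentiable on $\R^p$, has an $L$-Lipschitz gradient with $L>0$, and is bounded below by a number $f_i^{\rm low}$.
\end{assumption}

\begin{procedure}{Algorithm 2. Normalized Nash descent}
Given $x_0$, do the following for $t=0,1,\ldots$
\begin{enumerate}[leftmargin=*]
\item Halt if $\chi(x_t)=0$. Otherwise let $a_t$ be the output of Algorithm 1 for $G(x_t)$.
\item Put $w_t=a_t/(\one^\top a_t)$, $d_t=G(x_t)w_t$, and $x_{t+1}=x_t-(c_\delta/L)\,d_t$.
\end{enumerate}
\end{procedure}

\section{Why the coordinate solver stops}\label{sec:solver}

How far can the weights move in total? To compare two values of $\Phi$, put $\varphi(u)=u-1-\log u$, which is positive for $u\ne1$ and zero at $u=1$. Expanding the square gives, for all $a,y>0$,
\begin{equation}\label{eq:identity}
 \Phi(y)-\Phi(a)
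 =\sum_i\Bigl[(Qa)_i-\frac{b_i}{a_i}\Bigr](y_i-a_i)
 +\tfrac12(y-a)^\top Q(y-a)+\sum_i b_i\,\varphi\Bigl(\frac{y_i}{a_i}\Bigr).
\end{equation}
Let $a^{(k)}$ be the weights after $k$ sweeps, with the stopping test ignored, and write
\[
 s_k=\one^\top a^{(k)},\qquad h^{(k)}=a^{(k)}-a^{(k-1)},\qquad
 D_k=\sum_j Q_{jj}\bigl(h_j^{(k)}\bigr)^2 .
\]

\begin{lemma}[Vanishing residual]\label{lem:stop}
If $\chi>0$, then for every $a^{(0)}>0$ the sequence $a^{(k)}$ is bounded and $\res(a^{(k)})\to0$.
\end{lemma}
\begin{proof}
\emph{Add up the moves.}
In \eqref{eq:identity}, let $y$ and $a$ be the weights before and after an update of coordinate $j$. The first sum vanishes, because its $j$th bracket is zero and no other coordinate moves. The update thus lowers $\Phi$ by at least $\frac12Q_{jj}(y_j-a_j)^2$, and sweep $k$ lowers it by at least $\frac12D_k$. Since $\norm{Ga^{(k)}}\ge\chi s_k$ and $a_i^{(k)}\le s_k$, we get
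\begin{equation}\label{eq:telescope}
 \tfrac12\chi^2s_k^2-B\log s_k\;\le\;\Phi(a^{(k)})\;\le\;\Phi(a^{(0)})-\tfrac12\sum_{n=1}^kD_n .
\end{equation}
As a function of $s_k>0$, the left side is bounded below and tends to infinity with $s_k$. So $s_k$ is bounded and $\sum_nD_n<\infty$. In particular $h^{(k)}\to0$.

\emph{Read off the error.}
Equation $i$ holds exactly after its update in sweep $k$. Only the coordinates $j>i$ change during the rest of that sweep. Therefore
\begin{equation}\label{eq:leftover}
 a_i^{(k)}(Qa^{(k)})_i-b_i=a_i^{(k)}\sum_{j>i}Q_{ij}h_j^{(k)},
\end{equation}
and the right side tends to zero.
\end{proof}

The proof does not even use convexity of $\Phi$. It applies unchanged to any symmetric $Q$ with $w^\top Qw\ge\chi^2>0$ on the simplex, including indefinite ones.

\section{From a stopped solver to Pareto stationarity}\label{sec:outer}

The numbers $w_i\,g_i^\top d$ add up to $\norm d^2$ when $d=Gw$. The stopping test guarantees each task a share of at least $c_\delta$ in this total, and a training step needs nothing more.

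\begin{theorem}[Convergence of normalized Nash descent; Theorem~5.3 of \citep{zhao2026}]\label{thm:main}
Let Assumption~\ref{ass:smooth} hold and put $\Delta=\min_i[f_i(x_0)-f_i^{\rm low}]$. Every call to the solver in Algorithm 2 ends after finitely many sweeps. For every step taken and every task $i$,
\begin{equation}\label{eq:descent}
 f_i(x_t)-f_i(x_{t+1})\ge\frac{c_\delta^2}{2L}\norm{d_t}^2\ge\frac{c_\delta^2}{2L}\chi(x_t)^2 .
\end{equation}
After $T\ge1$ steps,
\begin{equation}\label{eq:rate}
 \min_{0\le t<T}\chi(x_t)^2\le\frac{2L\Delta}{c_\delta^2T},
\end{equation}
where $c_\delta^{-2}=m^2(1+\delta)^2/(1-\delta)^2$ if the budgets are equal. If the algorithm never halts, then $\norm{d_t}\to0$, $\chi(x_t)\to0$, and all accumulation points of $(x_t)$ are Pareto stationary.
\end{theorem}
\begin{proof}
\emph{One step.}
The solver stops by Lemma~\ref{lem:stop}. Dropping the index $t$, its output has $(1-\delta)b_j\le a_j(Qa)_j\le(1+\delta)b_j$ for all $j$. Since $w\in\simplex$, we have $\norm d\ge\chi(x)>0$, and
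\[
 \frac{w_i\,g_i^\top d}{\norm d^2}=\frac{a_i(Qa)_i}{\sum_j a_j(Qa)_j}\ge c_\delta .
\]
As $0<w_i\le1$, this gives $g_i^\top d\ge c_\delta\norm d^2$. With $\eta=c_\delta/L$, the Lipschitz bound yields
\begin{equation}\label{eq:integral}
 f_i(x)-f_i(x-\eta d)=\int_0^\eta\nabla f_i(x-\tau d)^\top d\,\mathrm d\tau
 \ge\int_0^\eta(c_\delta-L\tau)\norm d^2\,\mathrm d\tau=\frac{c_\delta^2}{2L}\norm d^2,
\end{equation}
which proves \eqref{eq:descent}.

\emph{All steps.}
Summing \eqref{eq:descent} for a task that attains $\Delta$ gives
\[
 \sum_{t<T}\chi(x_t)^2\le\sum_{t<T}\norm{d_t}^2\le\frac{2L\Delta}{c_\delta^2}.
\]
This proves \eqref{eq:rate} and both limits. The equal-budget constant comes from $B=mb_{\min}$. Finally, every point $\bar x$ satisfies $\chi(\bar x)\le\norm{G(\bar x)w_t}\le\norm{d_t}+L\norm{\bar x-x_t}$. If $\bar x$ is an accumulation point, the right side tends to zero along a subsequence.
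\end{proof}

\section{Exact weights as a limit of the sweeps}\label{sec:exact}

The main theorem is now proved. Has the shorter route lost anything? We show that it has not, by deriving Theorems~3.2--3.4, Theorem~4.2, and Corollary~4.3 of \citep{zhao2026} from the calculations of Section~\ref{sec:solver}.

\subsection{Existence, uniqueness, and common descent}
Call $d$ a \emph{strict common descent direction} if $g_i^\top d>0$ for every $i$.

\begin{theorem}[Solvability of the weight equation]\label{thm:exist}
Let $G$ have any rank.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\chi>0$, then \eqref{eq:central} has exactly one positive solution $a_\star$. It is the only minimizer of $\Phi$, the sublevel sets of $\Phi$ are compact, and $Ga_\star$ is a strict common descent direction.
\item If $\chi=0$, then $\inf\Phi=-\infty$, and there is neither a positive solution nor a strict common descent direction.
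\end{enumerate}
\end{theorem}
\begin{proof}
At any positive solution $a$, the first sum in \eqref{eq:identity} vanishes, so
\begin{equation}\label{eq:gap}
 \Phi(y)-\Phi(a)\ge\sum_i b_i\,\varphi(y_i/a_i)>0\qquad(y\ne a).
\end{equation}
A positive solution is therefore the only minimizer, and there is at most one.

\emph{Part (a).}
By Lemma~\ref{lem:stop}, the sweeps have a limit point $a_\star\ge0$ satisfying \eqref{eq:central}. Since $b_i>0$, both factors $a_{\star,i}$ and $(Qa_\star)_i=g_i^\top Ga_\star$ are positive. The function $\varphi$ tends to infinity at $0$ and at $\infty$. So \eqref{eq:gap} places each sublevel set in a compact box inside the open orthant, where it is closed by continuity.

\emph{Part (b).}
Take $z\in\simplex$ with $Gz=0$. Along $\one+\tau z$ the quadratic term is constant, so $\Phi\to-\infty$ as $\tau\to\infty$. There is no minimizer, and hence no positive solution. The equality $\sum_iz_i\,g_i^\top d=0$ excludes strict common descent.
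\end{proof}

\subsection{The bargaining direction and the portfolio}
Every positive semidefinite matrix is a Gram matrix, and $\chi>0$ says that it has no nonzero nonnegative null vector. The next statement therefore covers covariance matrices as well.

\begin{corollary}[Two uses of the same weights]\label{cor:map}
Let $\chi>0$ and $v=Ga_\star$. Then $g_i^\top v=b_i/a_{\star,i}$ and $\norm v^2=B$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $r>0$, the vector $d_r=rv/\sqrt B$ is the only maximizer of $\sum_ib_i\log(g_i^\top d)$ among strict common descent directions with $\norm d\le r$.
\item The only positive $w\in\simplex$ with $w_i(Qw)_i=(b_i/B)\,w^\top Qw$ for all $i$ is $w=a_\star/(\one^\top a_\star)$. It satisfies $a_\star=\sqrt{B/(w^\top Qw)}\;w$.
\end{enumerate}
\end{corollary}
\begin{proof}
The two identities are \eqref{eq:central} and its sum over $i$. They make $d_r$ feasible. For any feasible $d$, the bound $\log u\le u-1$ gives
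\[
 \sum_ib_i\log\frac{g_i^\top d}{g_i^\top d_r}\le\frac{\sqrt B}{r}\,v^\top d-B\le0 .
\]
By Cauchy--Schwarz, the last inequality is strict unless $d=d_r$. The equations in (b) say that $\sqrt{B/(w^\top Qw)}\,w$ solves \eqref{eq:central}, that is, equals $a_\star$. Because $a_\star^\top Qa_\star=B$, this happens exactly when $w$ is a positive multiple of $a_\star$.
\end{proof}

\subsection{The linear rate}
Lemma~\ref{lem:stop} discarded the last sum in \eqref{eq:identity}. Keeping it gives the two inequalities of Zhao's contraction argument. Let $\chi>0$, and let $R$ bound all coordinates on $\{\Phi\le\Phi(a^{(0)})\}$. This set contains $a_\star$ and all vectors visited by the solver. Let $U$ be the strictly upper triangular part of $Q$, choose $0<\ell\le\min_ia_{\star,i}$, and put
\begin{gather*}
 H_k=\Phi(a^{(k)})-\Phi(a_\star),\qquad \mu=\frac{b_{\min}}{R^2},\qquad
 \mu_c=\min_i\Bigl(Q_{ii}+\frac{b_i}{R^2}\Bigr),\\
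 \rho=\frac{\norm U^2}{\norm U^2+\mu\mu_c},\qquad
 K=\frac{R\norm Q+(\max_ib_i)/\ell}{b_{\min}}\sqrt{\frac{2H_0}{\mu}} .
\end{gather*}

\begin{proposition}[Geometric decay]\label{prop:linear}
For all $k\ge0$, with the convention $\rho^0=1$,
\[
 H_{k+1}\le\rho H_k,\qquad \norm{a^{(k)}-a_\star}^2\le2H_k/\mu,\qquad \res(a^{(k)})\le K\rho^{k/2}.
\]
\end{proposition}
\begin{proof}
On $(0,R]$, the function $y_i\mapsto\varphi(y_i/a_i)$ has a double zero at $a_i$ and second derivative at least $R^{-2}$. So $\varphi(y_i/a_i)\ge(y_i-a_i)^2/(2R^2)$, and \eqref{eq:gap} gives the second claim.

Write $h=h^{(k+1)}$ and $z=a^{(k+1)}-a_\star$. By \eqref{eq:leftover}, the brackets in \eqref{eq:identity} at $a=a^{(k+1)}$ form the vector $Uh$. Apply \eqref{eq:identity} first to each update of sweep $k+1$, and then to $y=a_\star$, $a=a^{(k+1)}$. This gives
\[
 H_k-H_{k+1}\ge\frac{\mu_c}2\norm h^2,\qquad
 H_{k+1}\le z^\top Uh-\frac\mu2\norm z^2\le\frac{\norm U^2\norm h^2}{2\mu}.
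\]
Eliminating $\norm h^2$ proves the first claim. The third follows from the other two and
\[
 a_i(Qa)_i-b_i=a_i\bigl(Q(a-a_\star)\bigr)_i+\frac{b_i}{a_{\star,i}}(a_i-a_{\star,i}).\qedhere
\]
\end{proof}

Thus one sweep is enough if $U=0$, and none is needed if $K\le\delta$. Otherwise the solver stops within $\lceil2\log(K/\delta)/\log(1/\rho)\rceil$ sweeps. The factor $\rho$ is the one in \citep{zhao2026}. Our $K$ is no larger than the constant there, which has $R/\ell^2$ in place of $1/\ell$.

\section{From one subproblem to a whole run}\label{sec:work}

How many sweeps does training take in total? Corollary~7.1 of \citep{zhao2026} answers this when $K$ is uniformly bounded and $\rho$ is uniformly below one along the run. Tracking the constants in Lemma~\ref{lem:stop} gives a polynomial bound without these assumptions. The counting follows the pattern that \citet{altschuler2017} use for Sinkhorn scaling.

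\begin{proposition}[An explicit sweep count]\label{prop:count}
Let $\chi>0$, let $\norm{g_i}\le\kappa\chi$ for all $i$, and put $\beta=B/b_{\min}$. From the start $a_i^{(0)}=\sqrt{b_i}/\norm{g_i}$, the number of sweeps in Algorithm 1 is at most
\[
 N(\kappa)=1+\frac{2m\beta^2\kappa^2}{\delta^2}\bigl[m+\log(2\beta\kappa^2)\bigr]^2 .
\]
\end{proposition}
\begin{proof}
We have $\norm{Ga^{(0)}}^2\le(\sum_i\sqrt{b_i})^2\le mB$ and $a_i^{(0)}\ge\sqrt{b_{\min}}/(\kappa\chi)$. These bounds, and $\log u\le u$ at $u=\chi^2s_k^2/(2B)$, give
\[
 \Phi(a^{(0)})\le\frac{mB}2+\frac B2\log\frac{\kappa^2\chi^2}{b_{\min}},\qquad
 B\log s_k\le\frac{\chi^2s_k^2}4+\frac B2\log\frac{2B}{\chi^2}.
\]
Hence \eqref{eq:telescope} implies
\[
 \tfrac14\chi^2s_k^2+\tfrac12\sum_{n=1}^kD_n\le E:=\tfrac B2\bigl[m+\log(2\beta\kappa^2)\bigr].
\]
Since $|Q_{ij}|\le\kappa\chi\sqrt{Q_{jj}}$, Cauchy--Schwarz in \eqref{eq:leftover} gives $b_{\min}^2\res(a^{(k)})^2\le m\kappa^2\chi^2s_k^2D_k\le4m\kappa^2ED_k$. Therefore
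\[
 \sum_{k\ge1}\res(a^{(k)})^2\le\frac{8m\kappa^2E^2}{b_{\min}^2}=\delta^2\bigl(N(\kappa)-1\bigr).
\]
Every sweep of the algorithm except the last contributes more than $\delta^2$ to this sum.
\end{proof}

\begin{corollary}[Total number of sweeps]\label{cor:total}
Let Assumption~\ref{ass:smooth} hold, and start each inner solve as in Proposition~\ref{prop:count}. Put $\Gamma=(2L\max_i[f_i(x_0)-f_i^{\rm low}])^{1/2}$ and let $0<\varepsilon\le\Gamma$. Algorithm 2 reaches a point with $\chi\le\varepsilon$ after at most
\[
 \frac{2L\Delta}{c_\delta^2\varepsilon^2}\,N(\Gamma/\varepsilon)
\]
sweeps in total. With the other data fixed, this is $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ as $\varepsilon\to0$.
\end{corollary}
\begin{proof}
Calculation \eqref{eq:integral}, with $d=g_i$ and with $1$ in place of $c_\delta$, shows that $\norm{g_i}^2\le2L[f_i(x)-f_i^{\rm low}]$. No objective increases during the run, so $\norm{g_i}\le\Gamma$ at every iterate. While $\chi(x_t)>\varepsilon$, Proposition~\ref{prop:count} applies with $\kappa=\Gamma/\varepsilon$. By \eqref{eq:rate}, this lasts for at most $2L\Delta/(c_\delta^2\varepsilon^2)$ steps.
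\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both loops of normalized Nash descent converge for the same reason. A function that is bounded below pays for the square of every move, and a small move certifies a small error. For the inner loop the function is $\Phi$ and the error is the budget residual. For the outer loop the function is any one task objective and the error is $\chi$. Appendix~\ref{app:example} shows that the resulting count for a single subproblem has the right dependence on $\kappa$, up to logarithms. We do not know whether a whole run can require as many sweeps as Corollary~\ref{cor:total} allows.

\section{Disclosure}
This note was written by Claude, an AI system made by Anthropic. It is independent of the author of \citep{zhao2026} and has not been refereed.

\appendix
\section{A worked example with two tasks}\label{app:example}

We use the nearly opposing pair from \citep[Appendix~A]{zhao2026}. Take $b=(1,1)^\top$ and unit gradients with $g_1^\top g_2=-\gamma$, where $0<\gamma<1$. The midpoint of the two gradients is their shortest convex combination, so $\chi^2=(1-\gamma)/2$. Proposition~\ref{prop:count} applies with $\kappa=1/\chi$ and $a^{(0)}=(1,1)^\top$.

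If one weight equals $z$, the other is updated to the positive $u$ with
\[
 u^2=1+\gamma uz\le1+\tfrac12(u^2+z^2).
\]
Thus $u^2\le z^2+2$, and after $k$ sweeps both squared weights are at most $1+4k$. Passing the test requires $(Qa)_i\ge(1-\delta)/a_i$ for both $i$. Adding these two inequalities and dividing by $a_1+a_2$ gives $(1-\gamma)a_1a_2\ge1-\delta$. The solver can therefore stop only when
\[
 1+4k\ge\frac{1-\delta}{1-\gamma}=\frac{(1-\delta)\kappa^2}{2}.
\]
So the factor $\kappa^2$ in Proposition~\ref{prop:count} cannot be replaced by a smaller power.

\end{document}
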